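# How Much Can the Inner Loop Help or Hurt? Exact Ratios Between Meta-Initializations in Mixed Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou, Liu and Li (2022) showed that, in mixed linear regression with commuting task Hessians and a small adaptation learning rate, MAML learns an initialization that is closer to the task optima than the one learned by empirical risk minimization (ERM). We determine how far this comparison can be pushed. As in their work, labels are noiseless, task optima are isotropic, and both loops use the same data. The Hessians need not commute. For any two inner loops that act through a regular function of the Hessian, we give the exact worst-case ratio of their expected squared distances to a new task's optimum, over all distributions of task designs. The ratio is the same in every dimension $d\ge4$, for every number of tasks $N\ge2$, and after any number of adaptation steps. If the Hessians are bounded by $L$ and $\alpha<1/L$, one-step MAML reduces the distance by at most the factor $(1-\alpha L)^4$ and increases it by at most the factor $1+\frac9{64}(\alpha L)^3+O((\alpha L)^4)$. Neither bound can be improved. One such inner loop is never worse than another exactly when it optimizes a Moreau envelope of the other's objective. Finally, we find the optimal exponential rate at which finite-depth inner loops can approach this guarantee over ERM while matching MAML's best-case gain.

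## 1 Introduction

Model-Agnostic Meta-Learning (MAML; Finn et al., 2017) trains an initialization through an inner loop of gradient steps. A common explanation of its success is that this initialization lies close to the optima of the tasks. Zou et al. (2022) made the explanation precise in mixed linear regression. They introduced the *average distance under fast adaptation*, the expected squared distance to a new task's optimum after $t$ gradient steps. Their Theorem 2 states that MAML has a smaller average distance than ERM for all $t$, provided the adaptation learning rate $\alpha$ is small and the task Hessians commute.

That theorem gives a one-sided additive gap with an unspecified constant. It leaves two questions open. (1) *By what factor can the inner loop reduce the distance, and by what factor can it increase it?* (2) *Which inner loops never increase it, and how deep must they be?*

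We answer both in the noiseless, isotropic model of Zou et al., with the same data in both loops and an arbitrary distribution of task designs. We scale the Hessians to have norm at most $1$. Our contributions are as follows.

- We give a scalar formula for the worst-case ratio between any two admissible inner loops, a class that contains ERM, MAML, Reptile and proximal methods at stable step sizes. The bound holds for all $d$, $N$ and $t$, and is sharp whenever $d\ge4$ and $N\ge2$ (Theorem 1). Theorem 2 gives the sharp constant for the excess distance when the condition number is prescribed.
- We classify dominance. One admissible inner loop is never worse than another if and only if it optimizes a Moreau envelope of the other's objective (Corollary 1).
- For MAML with $\alpha<1$, the smallest possible ratio to ERM is $(1-\alpha)^4$ and the largest is $1+\frac9{64}\alpha^3+O(\alpha^4)$. No schedule of step sizes in $[0,1)$ with the same best-case gain lowers the cubic coefficient below $\frac1{16}$ (Theorem 3).
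- Among polynomial inner loops of depth $k$ that match this best-case gain, the smallest worst-case relative loss is $\Theta\big((\alpha/(2-\alpha))^{2k}\big)$ for fixed $\alpha\in(0,1)$ (Theorem 4).

## 2 Problem Formulation

A task has a feature matrix $\Phi\in\mathbb R^{K\times d}$ with $K\ge d$, an optimum $a\in\mathbb R^d$, and labels $\Phi a$. Its loss is
$$\frac1K\|\Phi w-\Phi a\|^2=\frac12(w-a)^\top G(w-a),\qquad G=\frac2K\Phi^\top\Phi .$$
The learner sees $N$ i.i.d. tasks with Hessians $G_i$ and optima $a_i$.

**Assumption 1** (Isotropic optima). *The optimum $a$ is independent of $\Phi$, with mean $0$ and covariance $\sigma^2I$, where $\sigma>0$.*

**Assumption 2** (Bounded Hessians). *Almost surely, $0\prec G\preceq I$.*

The upper bound fixes the units: if $G\preceq LI$, replace $\alpha$ by $\alpha L$. The law of $\Phi$ is otherwise arbitrary. Our extremal examples use finitely many designs, so they also satisfy the uniform lower eigenvalue bound of Zou et al. Their rows are not i.i.d. For $d\ge2$, such a lower bound excludes i.i.d. rows in any case, because with positive probability all rows are nearly equal.

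When both loops use the same data, the standard methods optimize $\sum_i\frac12(w-a_i)^\top f(G_i)(w-a_i)$ for a scalar function $f$ (see Charles & Konečný, 2021). They therefore return
$$w_f=S_f^{-1}\sum_{i=1}^Nf(G_i)a_i,\qquad S_f=\sum_{i=1}^Nf(G_i).\tag{2.1}$$

| Method | Filter $f(x)$ |
|---|---|
| ERM | $f_0(x)=x$ |
| One-step MAML | $f_\alpha(x)=x(1-\alpha x)^2$ |
| Multi-step MAML | $x\prod_j(1-\alpha_jx)^2$ |
| First-order MAML | $x\prod_j(1-\alpha_jx)$ |
| Reptile (Nichol et al., 2018) | $(1-(1-\alpha x)^k)/(k\alpha)$ |
| Implicit MAML (Rajeswaran et al., 2019) | $x/(1+cx)^2$ |
| Proximal (Zhou et al., 2019) | $x/(1+cx)$ |

**Definition 1** (Admissible filter). *A continuous $f:(0,1]\to(0,\infty)$ is admissible if $h_f(x)=1/f(x)-1/x$ extends continuously to $[0,1]$.*

Every filter in the table is admissible when the step sizes lie in $(0,1)$ and $c\ge0$.

**Definition 2** (Average error). *Fix a continuous $m:[0,1]\to[0,\infty)$ that is not identically zero. For an independent new task $(G,a)$, let*
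$$\mathcal R(f)=\mathbb E\,(w_f-a)^\top m(G)(w_f-a).$$

With $m(x)=(1-\eta x)^{2t}$, this is the average distance of Zou et al. after $t$ steps of size $\eta$, averaged over the training tasks. With $m=f_\alpha/2$, it is their average population risk.

**Notation.** Put $M=\mathbb E\,m(G)$ and $V_f=S_f^{-1}\big(\sum_if(G_i)^2\big)S_f^{-1}$. By Assumption 1,
$$\mathcal R(f)=\sigma^2\operatorname{tr}M+\sigma^2\,\mathbb E\operatorname{tr}(MV_f).\tag{2.2}$$
The first term is the error of the oracle initialization $w=0$. We call the second term the *excess error* $\mathcal E(f)$. Ratios are taken only when the denominator is positive and finite.

## 3 Main Results

### 3.1 The exact ratio between two inner loops

For admissible $f$ and $g$, define
$$\Delta(f,g)=\inf_{c>0}\ \sup_{0<x\le1}\ \frac{\big(1/g(x)-1/f(x)-c\big)^2}{c\,\big(2/f(x)+c\big)}.\tag{3.1}$$

**Theorem 1.** *Let $f,g$ be admissible and let Assumptions 1 and 2 hold. Then $0\le\Delta(f,g)<1$, and:*

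*(a) For all $d$, $N$, $m$ and all task distributions, $\mathcal R(f)\ge(1-\Delta(f,g))\,\mathcal R(g)$.*

*(b) For each fixed $d\ge4$, $N\ge2$ and $m$, the infimum of $\mathcal R(f)/\mathcal R(g)$ over task distributions with finitely many designs equals $1-\Delta(f,g)$.*

The proof is in Appendix B. Thus $\Delta(f,g)$ is the largest fraction of the error that can be saved by using $f$ in place of $g$. The errors themselves can be arbitrarily large when the Hessians are ill-conditioned, but their ratio cannot.

**Corollary 1.** *Fix $d\ge4$, $N\ge2$ and $m$. For admissible $f,g$, the inequality $\mathcal R(g)\le\mathcal R(f)$ holds for every task distribution if and only if $1/g-1/f$ is a constant $c\ge0$.*

For $c>0$, this condition says that the objective of $g$ is the Moreau envelope of the objective of $f$:
$$(w-a)^\top g(G)(w-a)=\min_{w'}\Big\{(w'-a)^\top f(G)(w'-a)+c^{-1}\|w'-w\|^2\Big\}.$$
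In particular, the proximal filters are the only admissible filters that are never worse than ERM. Also, for distinct $\alpha,\beta\in[0,1)$, each of $f_\alpha$ and $f_\beta$ is strictly better than the other on some distribution.

The examples behind Theorem 1(b) are ill-conditioned. For Hessians with spectra in $[\ell,1]$, where $0<\ell<1$, a second parameter enters. Let $\Delta_\ell(f,g)$ be the infimum of those $\gamma>0$ for which some $\lambda,\mu\in\mathbb R$ satisfy
$$\Big(1+\frac\lambda{f(x)}-\frac\mu{g(x)}\Big)^2\le\gamma\Big(1+\frac{2\lambda}{f(x)}\Big)\tag{3.2}$$
for all $x\in[\ell,1]$.

**Theorem 2.** *Let $f,g$ be continuous and positive on $[\ell,1]$. Under Assumption 1 and $\ell I\preceq G\preceq I$, we have $\mathcal E(f)\ge(1-\Delta_\ell(f,g))\,\mathcal E(g)$. If $d\ge3$ and $m(x)=(1-\eta x)^{2t}$ with $\eta\in(0,1]$ fixed, then the infimum of $\mathcal E(f)/\mathcal E(g)$ over such distributions, $N$ and $t$ equals $1-\Delta_\ell(f,g)$.*

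**Corollary 2.** *For all $\alpha,\ell\in(0,1)$ and $\eta\in(0,1]$, there are $N$, $t$ and a task distribution in $\mathbb R^3$ with $\ell I\preceq G\preceq I$ on which one-step MAML has a strictly larger average distance than ERM.*

See Appendix C for the proofs. Without commutativity, therefore, no range of learning rates that depends only on the eigenvalue bounds makes MAML at least as close as ERM for all $t$.

### 3.2 The gain and loss of MAML

Write
$$\underline\Gamma(f)=1-\Delta(f,f_0),\qquad\overline\Gamma(f)=\frac1{1-\Delta(f_0,f)}.$$
By Theorem 1, these are the infimum and supremum of $\mathcal R(f)/\mathcal R(f_0)$ whenever $d\ge4$ and $N\ge2$. They are valid bounds for all $d$ and $N$.

**Theorem 3.** *Let $f(x)=x\prod_j(1-\alpha_jx)^2$ be MAML with finitely many steps $\alpha_j\in[0,1)$, and suppose $\prod_j(1-\alpha_j)=1-\alpha$ with $\alpha>0$. Let $f_{\rm flow}(x)=x(1-\alpha)^{2x}$ be the corresponding gradient-flow filter. Then*
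$$\underline\Gamma(f)=(1-\alpha)^4,\qquad1<\overline\Gamma(f_{\rm flow})\le\overline\Gamma(f)\le\overline\Gamma(f_\alpha).$$
*As $\alpha\to0$,*
$$\overline\Gamma(f_\alpha)=1+\tfrac9{64}\alpha^3+O(\alpha^4),\qquad\overline\Gamma(f_{\rm flow})=1+\tfrac1{16}\alpha^3+O(\alpha^4).$$

See Appendix D for the proof. The first identity is a ceiling on any strengthening of the theorem of Zou et al.: the relative gap between ERM and MAML never exceeds $1-(1-\alpha)^4$. In the other direction, their conclusion survives without commutativity up to a relative error of order $\alpha^3$, uniformly in $d$, $N$, $t$ and the condition number.

**Remark.** The restriction $\alpha<1$ is needed, since $\underline\Gamma(f_\alpha)\to0$ and $\overline\Gamma(f_\alpha)\to\infty$ as $\alpha\to1$. The risk-optimal rate of Zou et al. is $\operatorname{tr}\mathbb EG^2/\operatorname{tr}\mathbb EG^3\ge1$ in our units, so Theorem 3 does not cover it.

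### 3.3 The depth needed to avoid a loss

Extra gradient steps of size in $[0,1)$ leave a cubic loss. We now allow all linear inner loops, including those with momentum. A filter has *depth $k$* if $f(x)=x\,\omega(x)$, where $\omega$ is a polynomial of degree at most $k$ that is positive on $[0,1]$ and has $\omega(0)=1$. Such a filter arises by running $k$ linear first-order steps and reporting the gradient at the endpoint. MAML with $j$ steps has depth $2j$.

**Theorem 4.** *Fix $\alpha\in(0,1)$. As $k\to\infty$, with constants depending only on $\alpha$,*
$$\inf\Big\{\overline\Gamma(f)-1:\ f\text{ has depth }k,\ \underline\Gamma(f)\le(1-\alpha)^4\Big\}=\Theta\Big(\Big(\frac\alpha{2-\alpha}\Big)^{2k}\Big).$$

See Appendix E for the proof. For a fixed best-case gain, depth $\Theta(\log(1/\varepsilon))$ is thus necessary and sufficient to keep the worst-case relative loss below $\varepsilon$.

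## 4 Related Work

The model and the distance criterion are those of Zou et al. (2022), the closest earlier work. Gao & Sener (2020) and Collins et al. (2020) compare MAML with joint training in linear regression. Denevi et al. (2018) and Zhou et al. (2019) study proximal inner loops. Bai et al. (2021) and Chen & Chen (2022) compute sharp statistical constants under Gaussian designs. Our constants are instead worst-case over designs, and they hold at finite $N$.

The description of inner loops by spectral filters follows Charles & Konečný (2021), who bound the displacement of the resulting minimizer from the ERM solution. Wang (2026) finds the exact worst-case displacement under a bound on gradient heterogeneity. That work uses a scalar reduction with three-point extremizers and shows that proximal updates lie on the optimal bias–conditioning frontier. Displacement does not tell which of two initializations is closer to the task optima. Moreover, scalar tasks are extremal there, whereas our constructions use non-commuting Hessians.

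Equation (2.1) is a weighted least squares estimator with misspecified weights. Kantorovich-type inequalities compare such an estimator with the optimal one (Bloomfield & Watson, 1975). Taking $f\equiv1$ and $\lambda=0$ in (3.2) recovers the classical Kantorovich constant. Szroeter (1994) and Bryan et al. (2024) compare suboptimal weights with ordinary least squares. The latter give a necessary and sufficient condition for improving the variance, stated also for the determinant and trace of the covariance. We give the sharp ratio for two arbitrary weightings in the positive semidefinite order, and we have not found that formula in this literature. Our separation arguments are standard Lagrangian duality, and Lemma 2 is a classical extremal property of Chebyshev polynomials.

## 5 Examples

**Example 1** (A moderate learning rate). *Under Assumptions 1 and 2, for every $\alpha\le\frac12$ with $\alpha\ge0$ and all $d$, $N$ and $m$,*
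$$\tfrac1{16}\,\mathcal R(f_0)\le\mathcal R(f_\alpha)\le\tfrac{17}{16}\,\mathcal R(f_0).$$

At $\alpha=\frac12$, MAML can come arbitrarily close to a sixteen-fold improvement, and it never loses more than $6.25\%$.

**Example 2** (Held-out data). *Suppose the two loops use separate designs, both satisfying Assumption 2, and ERM pools them equally. For $d=2$, every $N\ge2$ and every $\alpha\in(0,1)$, the ratio of MAML's average distance at $t=0$ to that of ERM is unbounded over the joint laws of the two designs.*

The use of the same data in both loops is therefore needed for a bound of this generality. Both examples are proved in Appendix F.

## 6 Conclusion

We computed the exact worst-case ratio between the errors of any two admissible inner loops. It bounds the possible advantage of MAML over ERM, identifies the Moreau envelope as the only change of filter that never hurts, and determines the depth needed to approximate that guarantee. The analysis relies on quadratic losses, noiseless labels and isotropic optima. The sharp constants for designs with i.i.d. rows may be smaller, and we leave them open.

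## A Definitions, Notations and Lemmas

**Notation.** We write $u=1/f$, $v=1/g$ and $h=v-u$. An admissible filter is bounded and tends to $0$ as $x\to0$. For two admissible filters, $h=h_g-h_f$ is bounded. Every positive definite $G$ is the Hessian of a design, namely $\sqrt{K/2}\,G^{1/2}$ padded with zero rows, so we specify only Hessians.

For real $p,q$ and $z=q-p$, expanding gives
$$q^2-p^2+2\lambda\,uzp-2\mu\,vzq=2(1+\lambda u-\mu v)\,qz-(1+2\lambda u)\,z^2.\tag{A.1}$$
For $\gamma>0$, the right side is at most $\gamma q^2$ for all $q,z$ if and only if (3.2) holds at $x$.

**Lemma 1.** *If (3.2) holds at every eigenvalue of $G_1,\dots,G_N$ with the same $\gamma>0$, $\lambda$ and $\mu$, then $V_f\succeq(1-\gamma)V_g$.*

*Proof.* Fix $b\in\mathbb R^d$. Put $p_i=f(G_i)S_f^{-1}b$, $q_i=g(G_i)S_g^{-1}b$ and $z_i=q_i-p_i$. Then
$$b^\top V_fb=\sum_i\|p_i\|^2,\qquad b^\top V_gb=\sum_i\|q_i\|^2,\qquad\sum_iz_i=b-b=0.$$
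The vectors $u(G_i)p_i=S_f^{-1}b$ and $v(G_i)q_i=S_g^{-1}b$ do not depend on $i$. Hence
$$\sum_i\langle z_i,u(G_i)p_i\rangle=\sum_i\langle z_i,v(G_i)q_i\rangle=0.$$
Apply (A.1) to each coordinate of $p_i,q_i$ in an eigenbasis of $G_i$, and sum over coordinates and tasks. The terms with $\lambda$ and $\mu$ on the left vanish. What remains is $b^\top V_gb-b^\top V_fb\le\gamma\,b^\top V_gb$. ∎

**Lemma 2.** *Let $T$ be the Chebyshev polynomial of degree $2k+1$, and write $T(y)=y\widetilde T(y^2)$. If $P$ is a real polynomial of degree at most $k$ with $xP(x)^2\le1$ on $[0,1]$, then for every $c>0$,*
$$c^{-1/2}|P(-1/c)|\le c^{-1/2}|\widetilde T(-1/c)|=s_k(c),$$
*where*
$$s_k(c)=\frac{\rho(c)^{k+1/2}-\rho(c)^{-k-1/2}}2,\qquad\rho(c)=\frac{\sqrt{1+c}+1}{\sqrt{1+c}-1}.$$

*Proof.* At the nodes $x_j=\cos^2\frac{j\pi}{2k+1}$, $j=0,\dots,k$, we have $|P(x_j)|\le x_j^{-1/2}=(-1)^j\widetilde T(x_j)$. The Lagrange basis polynomials of these nodes alternate in sign at $-1/c$, so interpolation gives the inequality. The equality follows from $|T(iy)|=\sinh((2k+1)\operatorname{arsinh}y)$ at $y=c^{-1/2}$. ∎

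## B Proof of Theorem 1 and Corollary 1

**Proof Sketch.**

1. Lemma 1 gives part (a).
2. Duality produces two eigenvalues that witness the value of $\Delta$.
3. Two mirror-image tasks in $\mathbb R^4$ turn this witness into the dominant eigenvalues of $V_f$ and $V_g$.
4. These tasks are placed in an i.i.d. distribution for arbitrary $N\ge2$.

*Proof.* **Step 1: the bound.** One minus the fraction in (3.1) equals $(2cv-h^2)/(c(2u+c))$. Since $h$ is bounded and $v$ is bounded below, for large $c$ this is at least $v/(2v-2h+c)$, which is bounded away from zero. So $\Delta<1$.

With $\lambda=\mu=1/c$, condition (3.2) says that the fraction in (3.1) is at most $\gamma$. Lemma 1 therefore gives $V_f\succeq(1-\Delta)V_g$, and (2.2) gives part (a).

For part (b), choose $x_*\in(0,1]$ with $m(x_*)>0$. If $\Delta=0$, the constant Hessian $x_*I$ gives ratio $1$. Otherwise fix $0<\gamma<\Delta$. We will find a distribution whose ratio is below $1-\gamma$.

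**Step 2: a witness.** Consider the convex cone in $\mathbb R^2$ generated by
$$\big((1-\gamma)q^2-p^2,\ \ z\,(u(x)p-v(x)q)\big),\qquad x\in(0,1],\ p,q\in\mathbb R,\ z=q-p.$$
We claim that it meets the open positive quadrant. If it does not, separation gives $\theta,\mu\ge0$, not both zero, such that
$$\theta\big((1-\gamma)q^2-p^2\big)+2\mu z(up-vq)\le0\quad\text{for all }x,p,q.$$
If $\theta=0$, then $-hqz-uz^2\le0$ for all $q,z$. This forces $h\equiv0$, so $f=g$ and $\Delta=0$, a contradiction. We may thus take $\theta=1$. By (A.1), condition (3.2) then holds on $(0,1]$ with $\lambda=\mu$. Since $\gamma<1$, we must have $\mu>0$. Taking $c=1/\mu$ gives $\Delta\le\gamma$, again a contradiction.

By Carathéodory's theorem for cones, two generators suffice. Their coefficients can be absorbed into $p$ and $q$. We obtain $D=\operatorname{diag}(x_1,x_2)$ and $p,q\in\mathbb R^2$ with
$$\|p\|^2<(1-\gamma)\|q\|^2,\qquad\langle z,r\rangle>0,\qquad\text{where }z=q-p,\ \ r=u(D)p-v(D)q.$$
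The inequalities are strict, so we may assume $x_1,x_2<1$.

Let $y=r/\sqrt{\langle z,r\rangle}$. Then $yy^\top z=r$, which means
$$n_0:=(u(D)+yy^\top)p=(v(D)+yy^\top)q.$$
For $\delta>0$, put
$$n=\delta n_0,\qquad A_f=u(D)+yy^\top+nn^\top,\qquad\tau_f=\tfrac12\|A_f^{-1}n\|^2,$$
and define $A_g,\tau_g$ in the same way with $v$ in place of $u$. By the Sherman–Morrison formula,
$$A_f^{-1}n=\frac{\delta p}{1+\delta^2n_0^\top p},\qquad A_g^{-1}n=\frac{\delta q}{1+\delta^2n_0^\top q}.$$
Fix $\delta$ small enough that $\tau_f<(1-\gamma)\tau_g$.

**Step 3: two tasks.** For large $s$, let $C$ be the $2\times2$ matrix with columns $sy$ and $s^2n$, and let $\Lambda=\operatorname{diag}(s^2,s^4)$. Then $C\Lambda^{-1}C^\top=yy^\top+nn^\top$. Define
$$G_\pm^{-1}=\begin{pmatrix}D^{-1}+yy^\top+nn^\top&\pm C\\\pm C^\top&\Lambda\end{pmatrix}.$$
The Schur complement of $\Lambda$ is $D^{-1}$, so $G_\pm\succ0$. With $Y=C\Lambda^{-1}\to0$, block inversion gives
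$$G_\pm=\begin{pmatrix}D&\mp DY\\\mp Y^\top D&\Lambda^{-1}+Y^\top DY\end{pmatrix}\longrightarrow\begin{pmatrix}D&0\\0&0\end{pmatrix}\qquad(s\to\infty).$$
Thus $G_\pm\preceq I$ for large $s$.

Put $B_\pm=f(G_\pm)^{-1}=G_\pm^{-1}+h_f(G_\pm)$. By admissibility, $h_f(G_\pm)\to\operatorname{diag}(h_f(D),h_f(0)I_2)$. Also, $G_+$ and $G_-$ are conjugate by $\operatorname{diag}(-I_2,I_2)$. Therefore
$$B_\pm=\begin{pmatrix}A&\pm C'\\\pm C'^\top&\Lambda'\end{pmatrix},\qquad A\to A_f,\quad C'=C+o(1),\quad\Lambda'=\Lambda+O(1).$$
For the training pair $(G_+,G_-)$,
$$S_f^{-1}f(G_\pm)=B_\mp(B_++B_-)^{-1}=\tfrac12(I\mp Z),\qquad Z=\begin{pmatrix}0&C'\Lambda'^{-1}\\C'^\top A^{-1}&0\end{pmatrix}.$$
Hence $V_f=\frac12(I+ZZ^\top)$. Here $C'\Lambda'^{-1}=O(1)$, while $s^{-2}C'^\top A^{-1}$ converges to the matrix with rows $0$ and $(A_f^{-1}n)^\top$. The same computation applies to $g$, so
$$s^{-4}V_f\to\tau_f\,e_4e_4^\top,\qquad s^{-4}V_g\to\tau_g\,e_4e_4^\top,\qquad s^{-4}B_+\to e_4e_4^\top.\tag{B.1}$$
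If $d>4$, append the block $x_*I_{d-4}$ to both Hessians. This does not affect (B.1).

**Step 4: an i.i.d. distribution.** Let $G$ equal each of $G_+$, $G_-$ and $x_*I$ with probability $\pi<1/3$. Let it equal $\epsilon I$ otherwise, and call these last tasks *light*. We let $\epsilon\to0$, then $s\to\infty$, then $\pi\to0$.

There are finitely many possible samples. As $\epsilon\to0$, the light tasks drop out of $V_f$ and $V_g$, unless all tasks are light. Under the first two limits, $M$ converges to a matrix whose $(4,4)$ entry is some $m_*\ge\pi m(x_*)>0$. Each sample is of one of three kinds.

- The non-light tasks are exactly one $G_+$ and one $G_-$. This has probability $P_1=N(N-1)\pi^2(1-3\pi)^{N-2}$, and (B.1) applies.
- Both $G_+$ and $G_-$ occur, and at least three tasks are non-light. This has probability at most $P_2=\binom N3(3\pi)^3$. Since $f(G_i)^2\preceq\|f\|_\infty f(G_i)$, we have $V_f\preceq\|f\|_\infty S_f^{-1}\preceq\|f\|_\infty B_+$.
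- One of $G_+$, $G_-$ is absent. Then all the Hessians commute, and $V_f\preceq I$.

By (2.2) and (B.1),
$$\limsup_{s\to\infty}\lim_{\epsilon\to0}\frac{\mathcal R(f)}{\mathcal R(g)}\le\frac{m_*\,(P_1\tau_f+P_2\|f\|_\infty)}{m_*\,P_1\tau_g}.$$
As $\pi\to0$, the right side tends to $\tau_f/\tau_g<1-\gamma$. Letting $\gamma\uparrow\Delta$ proves part (b). ∎

*Proof of Corollary 1.* By Theorem 1, $\mathcal R(g)\le\mathcal R(f)$ always holds if and only if $\Delta(f,g)=0$. If $h\equiv c>0$, the fraction in (3.1) vanishes. If $h\equiv0$, it tends to $0$ uniformly as $c\to0$.

Conversely, suppose the supremum in (3.1) tends to $0$ along a sequence $c_j$. At a fixed $x$ the fraction tends to $1$ as $c\to\infty$, so the sequence is bounded. Pass to a subsequence with limit $c\ge0$. For each $x$ we have $(h(x)-c_j)^2=o(1)\,c_j(2u(x)+c_j)\to0$, so $h\equiv c$. ∎

## C Proof of Theorem 2 and Corollary 2

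*Proof.* The inequality follows from Lemma 1. Sharpness is trivial when $\Delta_\ell=0$, so fix $0<\gamma<\Delta_\ell$. The function $f/g$ is not constant, since otherwise $\lambda u\equiv\mu v$ with $\lambda\to\infty$ would give $\Delta_\ell=0$.

Consider the convex cone in $\mathbb R^3$ generated by
$$\big((1-\gamma)q^2-p^2,\ \ 2u(x)zp,\ \ -2v(x)zq\big),\qquad x\in(\ell,1],\ p,q\in\mathbb R,\ z=q-p.$$
Suppose it misses the ray $\{(\tau,0,0):\tau>0\}$. Then some nonzero $(\theta,\lambda,\mu)$ with $\theta\ge0$ has a nonpositive inner product with every generator. If $\theta=0$, then $(\lambda u-\mu v)qz-\lambda uz^2\le0$ for all $q,z$. This forces $\lambda u\equiv\mu v$ and hence $\lambda=\mu=0$, a contradiction. If $\theta>0$, scale so that $\theta=1$. Then (A.1) gives (3.2) on $(\ell,1]$, and by continuity on $[\ell,1]$. This contradicts $\gamma<\Delta_\ell$.

So the cone meets the ray. By Carathéodory's theorem, there are a diagonal $3\times3$ matrix $D$ with entries in $(\ell,1]$ and vectors $p,q\in\mathbb R^3$ such that
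$$\|p\|^2<(1-\gamma)\|q\|^2,\qquad z=q-p\ \text{ is orthogonal to }\ \xi=u(D)p\ \text{ and }\ \zeta=v(D)q.$$
Let $J$ be the reflection in the plane $z^\perp$, and put $G_+=D$ and $G_-=JDJ$. Since $J$ fixes $\xi$ and $\zeta$ and negates $z$,
$$b:=\big(f(G_+)+f(G_-)\big)\xi=p+Jp=q+Jq=\big(g(G_+)+g(G_-)\big)\zeta.$$
As $\zeta\ne0$, we have $b\ne0$.

For a law of $G$, write $U_f=(\mathbb Ef(G))^{-1}\,\mathbb E[f(G)^2]\,(\mathbb Ef(G))^{-1}$. If $G$ is uniform on $\{G_+,G_-\}$, then $b^\top U_fb=4\|p\|^2$ and $b^\top U_gb=4\|q\|^2$. Now mix in the Hessian $I-(1-\ell)bb^\top/\|b\|^2$ with probability $\pi$. Its eigenvalue $\ell$ is smaller than every other eigenvalue that occurs, so
$$(1-\eta\ell)^{-2t}M\to\pi\,bb^\top/\|b\|^2\qquad(t\to\infty).$$
By the law of large numbers and bounded convergence, $N\,\mathbb EV_f\to U_f$ and $N\,\mathbb EV_g\to U_g$. Let $t\to\infty$, then $N\to\infty$, then $\pi\to0$. The ratio $\mathcal E(f)/\mathcal E(g)$ tends to $\|p\|^2/\|q\|^2<1-\gamma$. For $d>3$, append an identity block to every Hessian. ∎

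*Proof of Corollary 2.* The functions $1$, $1/f_0$ and $1/f_\alpha$ are linearly independent on $[\ell,1]$, because the last is a rational function with a pole at $1/\alpha$. For $(f,g)=(f_0,f_\alpha)$, the maximum of the left side of (3.2) is therefore at least a positive constant times $1+\lambda^2+\mu^2$. The right side is at most $\gamma(1+2|\lambda|/\ell)$. Hence $\Delta_\ell(f_0,f_\alpha)>0$, and Theorem 2 applies. ∎

## D Proof of Theorem 3

**Notation for this proof.** Let $\varphi(x)=x/f(x)=1+xh_f(x)$, with $\varphi(0)=1$.

*Proof.* **The best case.** By (3.1),
$$\Delta(f,f_0)=\inf_{c>0}\sup_x\frac{(h_f(x)+c)^2}{c\,(2/x+2h_f(x)+c)}.$$
Suppose $\varphi_1:=\varphi(1)>1$, and put $y=\varphi_1+c$. At $x=1$ the fraction equals $(y-1)^2/(y^2-\varphi_1^2)$. We have
$$(y-1)^2-(1-\varphi_1^{-2})(y^2-\varphi_1^2)=(y/\varphi_1-\varphi_1)^2,$$
so its minimum over $y>\varphi_1$ is $1-\varphi_1^{-2}$. Hence
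$$\underline\Gamma(f)\le\varphi(1)^{-2}\quad\text{for every admissible }f\text{ with }\varphi(1)>1.\tag{D.1}$$
If $h_f$ is nonnegative and nondecreasing, the supremum is attained at $x=1$, because the fraction increases with both $x$ and $h_f$. Equality then holds in (D.1). This covers the proximal filters. It also covers MAML, for which $\varphi$ is convex and increasing with $\varphi(1)=(1-\alpha)^{-2}$.

**Ordering the worst cases.** By (3.1),
$$\Delta(f_0,f)=\inf_{c>0}\sup_x\frac{(\varphi(x)-1-cx)^2}{cx(2+cx)}.\tag{D.2}$$
For a given $c$, the supremum is at most $\delta^2$ exactly when $\varphi$ lies between the two curves
$$\psi_\pm(x)=1+cx\pm\delta\sqrt{cx(2+cx)}.$$
Suppose $\varphi$ lies in this band. Let $\tilde\varphi\ge\varphi$ be convex and agree with $\varphi$ at $0$ and $1$. Then $\tilde\varphi\ge\psi_-$. Also, $\tilde\varphi$ lies below its chord, and the chord lies below the concave function $\psi_+$. So $\tilde\varphi$ lies in the band as well.

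Concavity of $\log(1-\alpha_jx)$ and convexity of $\prod_j(1-\alpha_jx)$ on $[0,1]$ give
$$(1-\alpha)^x\le\prod_j(1-\alpha_jx)\le1-\alpha x,$$
with equality at both endpoints. The functions $\varphi$ of $f_\alpha$, $f$ and $f_{\rm flow}$ are thus convex and in increasing order. This gives $\overline\Gamma(f_{\rm flow})\le\overline\Gamma(f)\le\overline\Gamma(f_\alpha)$. Corollary 1 gives $\overline\Gamma(f_{\rm flow})>1$.

**Expansion.** For both $f_\alpha$ and $f_{\rm flow}$, uniformly on $[0,1]$,
$$h_f(x)=h_f(0)+\beta x+O(\alpha^3),\qquad h_f(0)=2\alpha+O(\alpha^2).$$
Here $\beta=3\alpha^2$ for $f_\alpha$ and $\beta=2\alpha^2$ for $f_{\rm flow}$. The fraction in (D.2) is $x(h_f-c)^2/(c(2+cx))$.

The choice $c=h_f(0)+3\beta/4$ makes the supremum $O(\alpha^3)$. Evaluating at $x=1$ shows that every $c$ with this property satisfies $c=2\alpha+O(\alpha^2)$. For such $c$ the denominator is $4\alpha(1+O(\alpha))$. Consequently
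$$\Delta(f_0,f)=\frac{\beta^2}{4\alpha}\,\min_{y\in\mathbb R}\max_{0\le x\le1}x(x-y)^2+O(\alpha^4).$$
The min–max equals $\frac1{16}$. The points $x=\frac14$ and $x=1$ give the lower bound, and the identity $x(x-\frac34)^2-\frac1{16}=(x-1)(x-\frac14)^2$ gives the upper bound. So $\Delta(f_0,f)=\beta^2/(64\alpha)+O(\alpha^4)$, which yields both expansions. ∎

To verify the remark after Theorem 3, suppose the function $\varphi$ of $f_\alpha$ lies in a band with $\delta<1$. Then $(1-\delta)(1+cx)\le\varphi(x)\le2(1+cx)$. Since $\varphi(\frac12)\le4$, we get $(1-\alpha)^{-2}=\varphi(1)\le16/(1-\delta)$. Hence $\Delta(f_0,f_\alpha)\to1$ as $\alpha\to1$.

## E Proof of Theorem 4

**Notation for this proof.** Let $c_0=(1-\alpha)^{-2}-1$ and $\rho=\rho(c_0)=(2-\alpha)/\alpha$. The function $s_k$ of Lemma 2 is decreasing, and $s_k(c_0\pm1/k)=\Theta(\rho^k)$. For a filter $f=x\omega$, we have $\varphi=1/\omega$.

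*Proof.* **Lower bound.** Let $f$ have depth $k$, with $\underline\Gamma(f)\le(1-\alpha)^4$ and $\Delta(f_0,f)<\varepsilon\le\frac1{16}$. By (D.2), some $c>0$ satisfies
$$(\varphi-1-cx)^2\le\varepsilon\,cx(2+cx)\quad\text{on }[0,1].\tag{E.1}$$
In particular, $\varphi\ge\frac34(1+cx)$.

The polynomial
$$Q=1-(1+cx)\,\omega=\frac{\varphi-1-cx}\varphi$$
has degree at most $k+1$, with $Q(0)=0$ and $Q(-1/c)=1$. By (E.1), $Q^2\le4\varepsilon cx$ on $[0,1]$. Lemma 2 applied to $P(x)=Q(x)/(x\sqrt{4\varepsilon c})$ gives
$$1\le4\varepsilon\,s_k(c)^2.\tag{E.2}$$

Next we bound $c$ from below. Let $g$ be the proximal filter with parameter $c(1+\sqrt\varepsilon)$. In the infimum defining $\Delta(f,g)$, choose the constant $c\sqrt\varepsilon$. The numerator is $(\varphi-1-cx)^2/x^2\le2\varepsilon c(1+cx)/x$. The denominator is at least $\frac32c\sqrt\varepsilon\,(1+cx)/x$. Hence $\Delta(f,g)\le2\sqrt\varepsilon$. Theorem 1 and the equality case of (D.1) now give
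$$(1-\alpha)^4\ge\underline\Gamma(f)\ge(1-2\sqrt\varepsilon)\,\underline\Gamma(g)=\frac{1-2\sqrt\varepsilon}{(1+c+c\sqrt\varepsilon)^2}.$$
Thus $c\ge c_0-O(\sqrt\varepsilon)$.

If $\varepsilon\le\rho^{-2k}$ and $k$ is large, then $c\ge c_0-1/k$, and (E.2) forces $\varepsilon=\Omega(\rho^{-2k})$. It follows that $\overline\Gamma(f)-1\ge\Delta(f_0,f)=\Omega(\rho^{-2k})$ for every eligible $f$.

**Upper bound.** Put $c=c_0+1/k$ and
$$Q(x)=-\frac{cx\,\widetilde T(x)}{\widetilde T(-1/c)},\qquad\omega(x)=\frac{1-Q(x)}{1+cx}.$$
Since $Q(-1/c)=1$ and $Q(0)=0$, the function $\omega$ is a polynomial of degree at most $k$ with $\omega(0)=1$. On $[0,1]$ we have $|Q|\le\sqrt{cx}/s_k(c)=O(\rho^{-k})$, so $\omega>0$ for large $k$. Moreover $\varphi-1-cx=(1+cx)Q/(1-Q)$, so (D.2) gives
$$\Delta(f_0,f)\le\sup_x\frac{(1+cx)^2}{(2+cx)(1-Q)^2\,s_k(c)^2}=O(\rho^{-2k}).$$
Finally, $\varphi(1)=(1+c_0+1/k)/(1-Q(1))\ge1+c_0$ for large $k$. By (D.1), $\underline\Gamma(f)\le(1-\alpha)^4$. ∎

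## F Examples

*Proof of Example 1.* The lower bound follows from Theorem 3. For $0<\alpha\le\frac12$, the Hessians $2\alpha G_i$ satisfy Assumption 2, and $f_\alpha(x)$ is proportional to $f_{1/2}(2\alpha x)$. By Lemma 1, it suffices to show $\Delta(f_0,f_{1/2})\le\frac1{17}$.

For $f=f_{1/2}$, the function $h_f(x)=(4-x)/(2-x)^2$ is increasing and at least $1+\frac34x$. Take $c=\frac94$ in (D.2). Where $h_f\ge c$, the fraction is increasing, and at $x=1$ it equals $\frac1{17}$. Where $h_f<c$, it is at most $x(5-3x)^2/(9(8+9x))$. This is at most $\frac1{17}$ provided that
$$153x^3-510x^2+344x-72\le0.$$
On $[0,\frac12]$, the cubic is at most $-433.5x^2+344x-72$, which has negative discriminant. On $[\frac12,1]$, the cubic is decreasing. ∎

*Proof of Example 2.* Let the inner-loop Hessian be
$$G_\pm=\begin{pmatrix}1/2&\pm\delta\\\pm\delta&1/2\end{pmatrix},\qquad0<\delta\le\tfrac14,$$
with each sign equally likely. Let the outer-loop Hessian be $H=\operatorname{diag}(1,\epsilon)$. ERM uses the weights $(G_\pm+H)/2$, which lie between $I/8$ and $I$. Its average distance is therefore bounded uniformly in $\delta$ and $\epsilon$.

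MAML uses the weights $(I-\alpha G_\pm)H(I-\alpha G_\pm)$. As $\epsilon\to0$, these converge to $b_\pm b_\pm^\top$ with $b_\pm=(1-\alpha/2,\mp\alpha\delta)^\top$. With probability at least $\frac12$, both signs occur in the sample. Let $N_\pm$ be their counts and $\bar a_\pm$ the corresponding mean optima.

On this event, the limiting MAML solution satisfies $b_\pm^\top w=b_\pm^\top\bar a_\pm$. Its second coordinate is thus
$$w_{(2)}=\frac{b_-^\top\bar a_--b_+^\top\bar a_+}{2\alpha\delta}.$$
Given the counts, this has variance
$$\frac{\sigma^2\|b_+\|^2}{4\alpha^2\delta^2}\Big(\frac1{N_+}+\frac1{N_-}\Big)\ge\frac{\sigma^2}{4\alpha^2\delta^2N}.$$
Letting $\epsilon\to0$ and then $\delta\to0$ proves the claim. ∎
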